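# SCL(FOL) Beyond Its Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCL calculus for first-order logic without equality admits only ground atoms below a limiting literal $\beta$ on its trail. This paper asks what the calculus can refute while $\beta$ stays fixed. Contrary to a published invariant, a regular run can succeed although the ground instances below $\beta$ are satisfiable. First, we determine the extent of this effect. Over a fixed signature and for a unit-weight Knuth–Bendix ordering, a refuted clause set has unsatisfiable ground instances with atoms of size triply exponential in the size of $\beta$, and there are clause sets that need this size. Second, for the same orderings and with ground terms over the input signature, we classify the outcome of a run. Deciding whether all maximal runs succeed is coNEXPTIME-complete. Deciding whether some run succeeds is N2EXPTIME-hard, and it is N2EXPTIME-complete if learned clauses are exhaustively factored.

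## 1 Introduction

Conflict-driven clause learning has been carried over from propositional to first-order logic in several ways. The SCL calculus [9] keeps its trail ground, but resolves the non-ground clauses behind a conflict. Bromberger, Schwarz and Weidenbach [8] obtained a terminating version by admitting only the finitely many atoms below a literal $\beta$. Write $\mathrm{gnd}^\beta(N)$ for the ground instances of a clause set $N$ that consist of such atoms. If $\mathrm{gnd}^\beta(N)$ is unsatisfiable, then every maximal regular run refutes $N$. An additional rule, Grow, raises $\beta$ when it is too small.

This suggests that a run without Grow is a decision procedure for $\mathrm{gnd}^\beta(N)$. Indeed, the soundness invariant of [8, Definition 4(5)] asserts that every ground conflict clause follows from $\mathrm{gnd}^\beta(N)$. However, this assertion is false. For example, from
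$$R(x,x,x),\qquad \neg R(x,x,x)\lor Q(x,a)$$
SCL can learn $Q(x,a)$ at the instance $x=a$. It may then propagate $Q(f(a),a)$, even if the atom $R(f(a),f(a),f(a))$ needed to justify this instance lies above $\beta$. Ordinary soundness, termination and completeness are not affected. But the bound limits only the trail, and learned clauses carry information across it. How far beyond its bound can SCL see?

Our first contribution is a tight answer. Suppose there are $n$ atoms below $\beta$, each of size at most $w$. If a run refutes $N$ after learning $\ell$ clauses, then $N$ has unsatisfiable ground instances with atoms of size at most $w^{\ell+1}\le w^{3^n}$ (Theorem 5). For a unit-weight Knuth–Bendix ordering (KBO) over a fixed signature, this is triply exponential in the size of $\beta$. All three exponentials are needed (Theorem 8). For instance, there are 15 clauses that SCL refutes with a bound of nine symbols and 127 learned clauses, whereas the completeness theorem applies only to bounds with more than $2^{128}$ symbols.

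Our second contribution concerns the outcome, which is not determined by $N$ and $\beta$. Learning one clause can prevent learning another for the rest of the run. Hence, a run can make doubly exponentially many irrevocable choices. For unit-weight KBOs, success of all maximal runs is coNEXPTIME-complete (Theorem 10), while success of some run is N2EXPTIME-hard (Theorem 15). The latter bound is exact for runs that factor their learned clauses exhaustively. Without this restriction we obtain an elementary, but not a matching, upper bound.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 recalls the rules and proves the size bounds. Section 5 contains the complexity results, and Section 6 concludes.

## 2 Related Work

SCL is due to Fiori and Weidenbach [9]. We study the bounded calculus of [8] and use the numbering of its March 2024 version. Bromberger, Desharnais and Weidenbach [6] verified soundness, non-redundant learning, termination and completeness in Isabelle/HOL. Bromberger, Jain and Weidenbach [7] simulate ground superposition with a bound that covers all input atoms. These results do not describe which clause sets can be refuted when $\mathrm{gnd}^\beta(N)$ is satisfiable. To our knowledge, that question has not been studied.

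More recently, Briefs and Weidenbach [5] introduced a framework that simulates SCL and keeps an explicit set of ground instances. Their invariant relates the conflict clause to that set, which includes instances of learned clauses, so our counterexample does not affect it. Briefs et al. [4] show that detecting a single conflict or propagation is NP-complete. In contrast, we classify the outcome of entire runs.

It is well known that non-ground lemmas save work. Navarro Pérez and Voronkov [12] separate first-order from ground resolution exponentially, using the binary counter that reappears in [8, Example 15]. Our successor patterns come from that counter. Statman [15] and Orevkov [13] show that proofs with cuts can be non-elementarily shorter than Herbrand disjunctions. These results compare proof lengths, whereas we restrict the atoms available to the search and allow runs of any length.

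The closest analogue of our complexity result is Berkholz's theorem that the existence of a resolution refutation of a given width is EXPTIME-complete [2]. There, deriving a clause never hurts. In SCL it can, and our reduction rests on this. We reduce from torus tiling [3], as Kazakov [10] does for description logics. Steering a restart-free run by auxiliary clauses follows an idea of Beame, Kautz and Sabharwal [1].

## 3 Preliminaries

We consider finite clause sets without equality. Clauses are multisets of literals, and $\mathrm{comp}(L)$ is the complement of $L$. Ground terms are formed over the finite signature of the input, which contains a constant. A *closure* $C\cdot\sigma$ is a clause together with a grounding substitution. Most general unifiers (mgus) are idempotent, so $\eta\sigma=\sigma$ whenever $\eta$ is an mgu and $\sigma$ a unifier of the same literals.

The *size* $|t|$ of a term or atom is its number of symbol occurrences, and a literal has the size of its atom. The set $\mathrm{gnd}_{\le s}(N)$ consists of the ground instances of $N$ whose atoms have size at most $s$. For unsatisfiable $N$, the *Herbrand size* $\mathrm{hs}(N)$ is the least $s$ such that $\mathrm{gnd}_{\le s}(N)$ is unsatisfiable.

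As in [8], $\prec_B$ is a strict total ordering on ground atoms in which every atom has finitely many predecessors. A ground literal, clause or clause set is *below* $\beta$ if all its atoms are $\prec_B$-smaller than the atom of $\beta$. Throughout, $n$ is the number of atoms below $\beta$, and $w\ge1$ bounds their size.

A *unit-weight KBO* is a Knuth–Bendix ordering in which every symbol has weight one. For such an ordering, all atoms of size less than $|\beta|$ are below $\beta$, and no atom of size greater than $|\beta|$ is. In particular, $\mathrm{gnd}^\beta(N)$ can be unsatisfiable only if $|\beta|\ge\mathrm{hs}(N)$.

## 4 SCL Rules and Their Reach

Since $N$ and $\beta$ are fixed, we write a state as $(\Gamma;U;D)$. The *trail* $\Gamma$ is a sequence of ground literals, $U$ is the set of learned clauses, and $D$ is $\top$ or a *conflict closure*. A ground clause is false in $\Gamma$ if the complements of all its literals occur in $\Gamma$. The initial state is $(\epsilon;\emptyset;\top)$.

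Three rules apply if $D=\top$.

- **Propagate.** Let $C\in N\cup U$, and let $C\sigma$ be below $\beta$ and consist of false literals and at least one copy of an undefined literal $L$. Append $L$ to $\Gamma$. Its *reason* is $C\cdot\sigma$, with the literals that $\sigma$ maps to $L$ merged by their mgu.
- **Decide.** Append an undefined literal below $\beta$ whose atom is an instance of an atom of $N\cup U$.
- **Conflict.** If $C\in N\cup U$ and $C\sigma$ is false in $\Gamma$, set $D=C\cdot\sigma$.

Four rules apply if $D=C\cdot\sigma$. Let $L$ be the last literal of $\Gamma$.

- **Skip.** If $\mathrm{comp}(L)$ does not occur in $C\sigma$, remove $L$.
- **Factorize.** Merge two literals of $C$ with the same $\sigma$-instance by their mgu.
- **Resolve.** If $L$ was propagated, resolve a literal of $C$ whose instance is $\mathrm{comp}(L)$ with the reason of $L$. The clauses are renamed apart, an mgu is applied, and the two groundings are combined.
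- **Backtrack.** If $L$ is a decision and $\mathrm{comp}(L)$ occurs exactly once in $C\sigma$, add $C$ to $U$ and set $D=\top$. Cut $\Gamma$ to its longest prefix in which no ground instance of $C$ is false.

A conflict closure is always false in the trail, and hence below $\beta$. We let Decide choose either sign, as in [7] and [8, Example 3]. If a decision must instantiate a literal of $N\cup U$ with the same sign, add a most general tautology $A\lor\neg A$ for each predicate. These clauses never propagate and are never false, so none of our results changes.

**Definition 1 (Bounded Runs).** A *$\beta$-run* is a sequence of applications of these rules from the initial state that is *regular*: Conflict is applied whenever possible, and no Decide step enables Conflict. It *refutes* $N$ if the conflict clause becomes $\bot$. It is *factored* if Backtrack is applied only to closures $C\cdot\sigma$ for which $C\sigma$ has no duplicate literal.

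**Example 2.** Take a unit-weight KBO, $\beta=Q(f(a),f(a))$, and the clauses
$$(1)\ R(x,x,x)\qquad (2)\ \neg R(x,x,x)\lor Q(x,a)\qquad (3)\ \neg R(x,x,x)\lor Q(a,x)\qquad (4)\ \neg Q(f(a),a).$$
Clauses (1)–(3) are below $\beta$ only for $x=a$, so $\mathrm{gnd}^\beta(N)$ is satisfiable. Nevertheless, with $\sigma=\{x\mapsto a\}$ there is the $\beta$-run
$$\begin{array}{ll}
\Rightarrow^{\text{Decide, Propagate}} & (\neg Q(a,a),R(a,a,a);\ \emptyset;\ \top)\\
\Rightarrow^{\text{Conflict}} & (\neg Q(a,a),R(a,a,a);\ \emptyset;\ (2)\cdot\sigma)\\
\Rightarrow^{\text{Resolve, Skip}} & (\neg Q(a,a);\ \emptyset;\ Q(x,a)\cdot\sigma)\\
\Rightarrow^{\text{Backtrack}} & (\epsilon;\ \{Q(x,a)\};\ \top)\\
\Rightarrow^{\text{Propagate, Conflict, Resolve}} & (Q(f(a),a);\ \{Q(x,a)\};\ \bot).
\end{array}$$
This contradicts the invariant of [8, Definition 4(5)].

If the first conflict uses (3), the run learns $Q(a,x)$ instead. Afterwards none of the literals $\neg R(a,a,a)$, $Q(f(a),a)$, $\neg Q(a,t)$ can be decided or propagated. Every conflict needs one of them on the trail, so no continuation refutes $N$.

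The next lemma collects facts that are essentially contained in [6, 8]. We prove them to make clear that they do not depend on the invalid invariant.

**Lemma 3 (Basic Properties).** The following hold for every $\beta$-run.

1. If Backtrack is applied to $C\cdot\sigma$, no ground instance of a clause in $N\cup U$ has all its literals in $C\sigma$. Consequently, fewer than $3^n$ clauses are learned.
2. Suppose the clauses of $N\cup U$ have at most $\lambda$ literals. While one conflict is resolved, both the length of the conflict clause and the number of Resolve and Factorize steps are at most $\lambda(\lambda+1)^n$.
3. If $D=\top$ and $\mathrm{gnd}^\beta(N\cup U)$ is unsatisfiable, every maximal continuation refutes $N$. A factored run has a factored maximal continuation.

*Proof.* (1) Call a trail *clean* if it falsifies no ground instance of $N\cup U$. By induction, all proper prefixes of the trail are clean, and the whole trail is clean after Decide and after Backtrack. Indeed, by regularity only clean trails are extended, and Decide keeps them clean. Backtrack returns to a proper prefix in which the new clause has no false instance.

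When Backtrack is applied, the trail ends in a decision. It cannot be the whole trail of the preceding Conflict step, since that trail would then stem from Decide or Backtrack and be clean. So it is a proper prefix of that trail, and thus clean. As it falsifies $C\sigma$, the first claim follows. The learned instances are therefore distinct, non-empty, consistent sets of literals over $n$ atoms.

(2) Give a literal the weight $(\lambda+1)^j$ if the complement of its instance is at position $j$ of the trail. The conflict clause starts with total weight at most $\lambda(\lambda+1)^n$. Factorize removes a literal, and Resolve replaces a literal by fewer than $\lambda$ literals from earlier positions. Both decrease the total weight.

(3) Runs are finite by (1) and (2). For a non-empty conflict clause, one of Skip, Resolve, Factorize and Backtrack applies, and Factorize can always be exhausted before Backtrack. If $D=\top$ and Conflict does not apply, some clause of $\mathrm{gnd}^\beta(N\cup U)$ is neither true nor false, so it has an undefined literal $L$. Either $L$ may be decided, or some instance is false in $\Gamma,L$ and propagates $\mathrm{comp}(L)$. Hence the run can end only with $\bot$. ∎

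We now bound the reach of a run. The point is that a whole conflict analysis, however long, increases sizes by only one factor $w$.

**Lemma 4 (Lifting a Conflict).** For every conflict closure $C\cdot\sigma$ there are a finite set $M$ of instances of clauses from $N\cup U$ and a substitution $\sigma'$ such that

- $M$ entails $C$ propositionally, with distinct atoms read as distinct propositional variables, and
- $M\sigma'$ is ground and below $\beta$, and $C\sigma'=C\sigma$.

*Proof.* After Conflict take $M=\{C\}$. Skip changes nothing. Propositional entailment is preserved by substitutions, so for Factorize with mgu $\eta$ we take $M\eta$. The ground instances are unchanged because $\eta\sigma'=\sigma'$.

For Resolve, let $C'\cdot\delta$ be the reason, renamed apart from $M$ and $C$. Up to duplicate literals, $C'$ is an instance of a clause of $N\cup U$, and $C'\delta$ is below $\beta$. Add this instance to $M$ and apply the mgu $\eta$. The substitution $\sigma'\cup\delta$ unifies the resolved atoms, so again $\eta$ does not change the ground instances. ∎

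**Theorem 5 (Bounded Reach).** Let $\prec_B$ be arbitrary. If a $\beta$-run has learned $\ell$ clauses and has the conflict closure $C\cdot\sigma$, then
$$\mathrm{gnd}_{\le w^{\ell+1}}(N)\models C\sigma .$$
In particular, if it refutes $N$, then $\mathrm{hs}(N)\le w^{\ell+1}\le w^{3^n}$.

*Proof.* We show by induction on $\ell$ that, after $\ell$ clauses have been learned,
$$\mathrm{gnd}_{\le w^\ell s}(N)\models \mathrm{gnd}_{\le s}(N\cup U)\qquad\text{for all } s\ge1. \tag{$*$}$$
This is trivial for $\ell=0$. Let $C$ be the next learned clause, take $M$ from Lemma 4, and let $C\tau$ be a ground instance with atoms of size at most $s$. Extend $\tau$ by mapping the variables of $M$ outside $C$ to a constant.

Every atom of $M$ has an instance below $\beta$ and thus has size at most $w$. Every variable is mapped to a term of size at most $s$. Hence $M\tau\subseteq\mathrm{gnd}_{\le ws}(N\cup U)$, where $U$ is the set before learning $C$. Since $M\tau\models C\tau$, the induction hypothesis for $ws$ gives $(*)$ for $\ell+1$.

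For a conflict closure, Lemma 4 gives $\mathrm{gnd}_{\le w}(N\cup U)\models C\sigma$, and we apply $(*)$ with $s=w$. Finally, $\ell+1\le3^n$ by Lemma 3. ∎

Theorem 5 is a valid replacement for the invariant of [8]. To show that it is tight, we use a counter whose bit positions are themselves written in binary. Let $a$ be a constant, $f_0,f_1$ unary and $g$ binary function symbols, and $P,Z$ binary predicates. We write $P^1$ for $P$ and $P^0$ for $\neg P$. For an integer $z$, let $\mathrm{bit}_i(z)=\lfloor z/2^i\rfloor\bmod 2$.

Fix $k\ge1$ and put $m=2^k-1$. The *numeral* of $i\in\{0,\dots,m\}$ is the term
$$\langle i\rangle=f_{\mathrm{bit}_0(i)}(\cdots f_{\mathrm{bit}_{k-1}(i)}(a)\cdots)$$
of size $k+1$. The *successor pairs* are
$$(s,s')=\bigl(f_1^j(f_0(y)),\ f_0^j(f_1(y))\bigr),\qquad 0\le j<k.$$
Each $(\langle i\rangle,\langle i+1\rangle)$ with $i<m$ is an instance of a successor pair. Conversely, if one component of an instance is a numeral, then the instance has this form.

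**Definition 6 (Decrement Clauses).** The set $\mathrm{Dec}_k$ consists of

- (D1) $Z(\langle0\rangle,x)$;
- (D2) for each successor pair $(s,s')$, the three clauses expressing $Z(s',x)\leftrightarrow(Z(s,x)\land\neg P(s,x))$;
- (D3) the four clauses expressing $P(y,g(x,x))\leftrightarrow(P(y,x)\oplus Z(y,x))$.

The set $N_k$ consists of $\mathrm{Dec}_k$ and the clause (D4) $\neg Z(\langle m\rangle,x)$.

Given a truth assignment, the *value* of a ground term $t$ is the $m$-bit number whose bit $i$ is the truth value of $P(\langle i\rangle,t)$.

**Lemma 7 (Decrement).**

1. Let $\nu$ map ground terms to integers, with $\nu(g(t,t))=\nu(t)-1$. Make $P(\langle i\rangle,t)$ true iff $\mathrm{bit}_i(\nu(t))=1$, and $Z(\langle i\rangle,t)$ true iff $2^i$ divides $\nu(t)$. Make all other $P$- and $Z$-atoms false. This assignment $I_\nu$ satisfies $\mathrm{Dec}_k$.
2. If an assignment satisfies the instances of $\mathrm{Dec}_k$ with $x=t$ and numerals as first arguments, then the value of $g(t,t)$ is the value of $t$ minus one, modulo $2^m$.

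*Proof.* The number $2^{i+1}$ divides $z$ iff $2^i$ divides $z$ and $\mathrm{bit}_i(z)=0$. Moreover, subtracting one from $z$ flips bit $i$ iff $2^i$ divides $z$. This proves (2), and it proves (1) for instances with numerals as first arguments. In every other instance of (D2) or (D3) all atoms are false, and the equivalence holds. ∎

**Theorem 8 (The Reach Is Attained).** Let $\prec_B$ be a unit-weight KBO and $|\beta|=k+6$. A factored $\beta$-run refutes the $3k+6$ clauses of $N_k$ after learning $2^m-1$ clauses, and
$$\mathrm{hs}(N_k)>2^{2^m}=2^{2^{2^k-1}}.$$

*Proof.* *Herbrand size.* Put $h(g(t,t))=h(t)+1$, and $h(t)=0$ for all ground terms of another shape. Then $|t|\ge2^{h(t)+1}-1$. For $\nu(t)=-1-h(t)$, the assignment $I_\nu$ satisfies $\mathrm{Dec}_k$. It falsifies $\neg Z(\langle m\rangle,t)$ only if $2^m$ divides $h(t)+1$, and then this atom has size greater than $2^{2^m}$.

*Stages of the run.* The run uses only the atoms $P(\langle i\rangle,a)$, $Z(\langle i\rangle,a)$ and $P(\langle i\rangle,g(a,a))$. They have size at most $k+5$ and are below $\beta$. We identify binary words of length $m$ with numbers, most significant bit first. For a word $u=u_{m-1}\dots u_j$ of length at most $m$, let
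$$E_u(x)=\bigvee_{i=j}^{m-1}P^{1-u_i}(\langle i\rangle,x),\qquad \Gamma_u=P^{u_{m-1}}(\langle m-1\rangle,a),\dots,P^{u_j}(\langle j\rangle,a).$$
The clause $E_u(x)$ says that the value of $x$ does not begin with $u$, and $E_\epsilon=\bot$. In $\Gamma_u$, the negative literals are decisions. A positive literal that ends a prefix $v1$ of $u$ has the reason $E_{v0}\cdot\{x\mapsto a\}$.

For $p=0,\dots,2^m-1$, stage $p$ begins in the state $(\Gamma_p;U_p;\top)$, where
$$U_p=\{E_{v0}\mid\text{every extension of } v0 \text{ to length } m \text{ is smaller than } p\}.$$
All reasons of $\Gamma_p$ are in $U_p$. No clause $E_u\in U_p$ has a false instance in $\Gamma_p$, because $u$ is not a prefix of $p$. No clause of $N_k$ has one, because each contains a $Z$-literal. So the decisions in $\Gamma_p$ respect regularity. In particular, stage $0$ is reached by $m$ decisions.

*The conflict of stage $p$.* Propagate the literals for $Z(\langle0\rangle,a),\dots,Z(\langle m\rangle,a)$ in this order by (D1) and (D2). If $p=0$, the last of them falsifies (D4). Otherwise write $p=v\,1\,0^j$. Propagate the literals for $P(\langle i\rangle,g(a,a))$ by (D3), for $i=m-1,\dots,j$. They spell $v0$, so the last of them falsifies $E_{v0}(g(a,a))$, and $E_{v0}\in U_p$.

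There is no earlier conflict. The trail is true in $I_\nu$ for $\nu(t)=p-h(t)$, so no instance of $\mathrm{Dec}_k$ is false. Clause (D4) becomes false only in the case $p=0$. Finally, every proper prefix $u$ of $v0$ is a prefix of $p$, so $E_u\notin U_p$.

*Resolving the conflict.* Resolve or skip all literals to the right of $\Gamma_p$, and factor all duplicates. Every literal of $\Gamma_p$ contributes to the result. The bits $i\ge j$ enter through the reasons from (D3), and the bits $i<j$ through the reasons leading to $Z(\langle j\rangle,a)$. For $p=0$, the same holds with $j=m$.

It remains to identify the non-ground clause. In each clause of $\mathrm{Dec}_k$, every literal contains all variables of that clause. The initial conflict clause has numerals as first arguments. Hence each Resolve step binds $y$, if present, to a ground term. The first step also binds the variable of $E_{v0}$ to $g(x,x)$, and all other unifications merely identify copies of $x$. The resulting closure is therefore $E_p(x)\cdot\{x\mapsto a\}$.

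If the conflict clause is $E_{u1}$, resolving with the reason $E_{u0}$, factoring and skipping give $E_u$. For $p=1^m$ this leads to $\bot$. Otherwise $p=u\,0\,1^r$, and we arrive at $E_{u0}$ with the trail $\Gamma_{u0}$. Backtrack learns $E_{u0}$ and returns to $\Gamma_u$, and the learned clauses now form $U_{p+1}$. One propagation by $E_{u0}$ and $r$ decisions produce $\Gamma_{p+1}$, since $p+1=u\,1\,0^r$. ∎

**Corollary 9 (Triple Exponential Reach).** Fix the signature $\{a,f_0,f_1,g,P,Z\}$ and a unit-weight KBO. The largest Herbrand size of a clause set refuted by a $\beta$-run is
$$2^{2^{2^{\Theta(|\beta|)}}}.$$
The upper bound holds over every fixed finite signature.

*Proof.* With $c$ symbols we have $n\le(c+1)^{|\beta|}$, and we may take $w=|\beta|$. Apply Theorems 5 and 8. ∎

The dependence on the number of learned clauses is also tight up to the base: the run of Theorem 8 satisfies $2^{\ell+1}<\mathrm{hs}(N_k)\le(k+6)^{\ell+1}$.

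## 5 SCL Outcomes and Their Complexity

In this section, $\prec_B$ is a unit-weight KBO. The input consists of $N$, the literal $\beta$ and a precedence, so $n$ is at most exponential in the input length. We first show that the bounded ground instances describe exactly what is guaranteed for all runs.

**Theorem 10 (Success of All Runs).** Every maximal $\beta$-run refutes $N$ iff $\mathrm{gnd}^\beta(N)$ is unsatisfiable. This property is coNEXPTIME-complete.

*Proof.* One direction is Lemma 3(3). For the other, take a model of $\mathrm{gnd}^\beta(N)$ and decide all available atoms according to it. No conflict arises, and at the end no rule applies.

The set $\mathrm{gnd}^\beta(N)$ has exponential size, which gives membership. Satisfiability of Bernays–Schönfinkel clause sets is NEXPTIME-hard [11]. For such a set, a literal $\beta$ with a fresh predicate of sufficiently large arity is above all ground instances. ∎

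For the success of some run, we turn the choice in Example 2 into the choice of a tile. A *tiling instance* consists of tiles $T=\{1,\dots,|T|\}$, relations $H,V\subseteq T\times T$, and $k\ge1$ in unary. Again $m=2^k-1$. A *cell* is a pair $(p,q)$ of residues modulo $2^m$, and a *table* is a map $\theta$ from cells to tiles. A table is a *tiling* if $\theta(0,0)=1$ and, for all cells,
$$(\theta(p-1,q),\theta(p,q))\in H,\qquad(\theta(p,q-1),\theta(p,q))\in V.$$

The existence of a tiling is N2EXPTIME-hard. This follows from [3, Theorem 6.1.2], which reduces acceptance by a nondeterministic Turing machine to tiling any torus whose sides exceed its time and space by at least two. That theorem prescribes an initial segment of the first row. To prescribe only one tile, add a fresh copy of the required tile for each place of the segment. To the right of each copy except the last, allow only the next copy.

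We keep the function symbols of Section 4 and add predicates $Q,R,S$ of arities $1,2,3$ and nullary predicates $Y,W$. Let $[t_1,\dots,t_j]$ abbreviate $g(t_1,g(t_2,\dots g(t_{j-1},t_j)\dots))$, and put $\kappa=k+|T|+2$. We use the following notation.

- $R[s,x]$ is $R(s,[x,\dots,x])$, with $\kappa$ copies of $x$.
- For a tile $c$, $Q_c(x)$ is $Q([a,\dots,a,x,a,\dots,a])$, where the list has length $|T|$ and $x$ is at place $c$.
- The four *digits* are the terms $d_{\alpha\gamma}=f_\alpha(f_\gamma(a))$ with $\alpha,\gamma\in\{0,1\}$. The *address* of $(p,q)$ is the word of $m$ digits whose $i$-th digit, counted from $0$, has the indices $\mathrm{bit}_i(p),\mathrm{bit}_i(q)$.
- $b_j=f_0^{j+1}(a)$ for $0\le j\le3$. With $e=f_0(a)$ and $e'=f_1(a)$, the pairs $(r_j,r_j')$ for $j=1,2,3$ are $(e,e')$, $(g(e,e),e')$ and $(e,g(e',e'))$.

All $Q_c(a)$ are the same atom. For $t\ne a$, in contrast, the atom $Q_c(t)$ determines both $c$ and $t$.

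**Definition 11 (Tiling Clauses).** The set $N_T$ contains the following *guess clauses*, for all successor pairs $(s,s')$, digits $d$ and tiles $c$:

- (G1) $R[\langle0\rangle,x]$
- (G2) $\neg R[s,x]\lor\neg S(s,d,x)\lor R[s',x]$
- (G3) $\neg R[\langle m\rangle,x]\lor Q_c(x)$
- (G4) $\neg R[y,x]\lor Y\lor W$
- (G5) $\neg Y\lor W$

Its remaining clauses form the set $\mathrm{Check}$, which consists of $\mathrm{Dec}_k$ and

- (C1) $S(y,d_{00},b_0)$
- (C2) $P^{1-\alpha}(y,r_j)\lor P^{1-\gamma}(y,r'_j)\lor S(y,d_{\alpha\gamma},b_j)$, for $j=1,2,3$ and $\alpha,\gamma\in\{0,1\}$
- (C3) $\neg Q_1(b_0)\lor\neg Q_c(b_1)\lor\neg Q_{c'}(b_2)\lor\neg Q_{c''}(b_3)$, for $(c',c)\in H$ and $(c'',c)\in V$.

The bound $\beta$ is any atom of size $3\kappa$.

The construction takes polynomial time. If $t\neq a$, then $|t|\geq2$, so $R[s,t]$ has size at least $3\kappa+1$. Thus **an atom $R[s,t]$ is below $\beta$ only if $t=a$.** The atoms $R[\langle i\rangle,a]$ have size $k+1+2\kappa<3\kappa$. All other atoms needed below $\beta$ in the next two lemmas have size at most $\max(k+10,\,2|T|+4)<3\kappa$.

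The *entry* for an address $d^0\dots d^{m-1}$ and a tile $c$ is the clause
$$\neg S(\langle0\rangle,d^0,x)\lor\dots\lor\neg S(\langle m-1\rangle,d^{m-1},x)\lor Q_c(x).$$
For a table $\theta$, let $F_\theta$ contain, for each cell, the entry for its address and its tile. Entries are learned at $x=a$, where the tile is invisible, and they are used at $x=b_j$.

**Lemma 12 (Checking a Table).** If $\theta$ is a tiling, then $\mathrm{gnd}^\beta(\mathrm{Check}\cup F_\theta)$ is unsatisfiable. Otherwise, $\mathrm{Check}\cup F_\theta$ is satisfiable.

*Proof.* Let $\theta$ be a tiling. Suppose an assignment satisfies the instances below $\beta$, and let $p,q$ be the values of $e,e'$. By Lemma 7(2), the terms $g(e,e)$ and $g(e',e')$ have the values $p-1$ and $q-1$ modulo $2^m$. Consider the cells
$$z_0=(0,0),\quad z_1=(p,q),\quad z_2=(p-1,q),\quad z_3=(p,q-1).$$
By (C1) and (C2), the $S$-atoms spelling the address of $z_j$ are true at $b_j$. The entries then force $Q_{\theta(z_j)}(b_j)$ for all $j$. As $\theta$ is a tiling, this falsifies a clause (C3).

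Now let $\theta$ not be a tiling. Choose $(p,q)$ where a condition fails, or arbitrarily if $\theta(0,0)\ne1$. Interpret $P$ and $Z$ by some $I_\nu$ with $\nu(e)=p$ and $\nu(e')=q$. Make true exactly those $S$-atoms that (C1) and (C2) require, and exactly the four $Q$-atoms $Q_{\theta(z_j)}(b_j)$.

All $S$-atoms of an instance of an entry are true only if $x=b_j$ and the address is that of $z_j$. In that case its $Q$-atom is true. The clauses (C3) hold by the choice of $(p,q)$. ∎

**Lemma 13 (Every Table Can Be Learned).** For every table $\theta$, a factored $\beta$-run on $N_T$ reaches a state with $D=\top$ and $F_\theta\subseteq U$.

*Proof.* Decide $\neg W$ and $\neg Q_1(a)$. For a word $u=d^0\dots d^{j-1}$ of $j\le m$ digits, let $\Delta_u$ be this trail followed by the decisions
$$S(\langle0\rangle,d^0,a),\dots,S(\langle j-1\rangle,d^{j-1},a).$$
We traverse the non-empty words depth first. A word $u$ is entered by making the last decision of $\Delta_u$. After all its proper extensions have been visited, it is left as follows.

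Propagate $R[\langle0\rangle,a],\dots,R[\langle j\rangle,a]$ by (G1) and (G2).

- If $j=m$, apply Conflict to the clause (G3) for the tile that $\theta$ assigns to the cell with address $u$. Resolving and skipping the $R$-literals yields the corresponding entry.
- If $j<m$, propagate $Y$ by (G4) from $R[\langle j\rangle,a]$, and apply Conflict to (G5). Resolving and skipping $Y$ and the $R$-literals, and factoring $W$, yields
$$\neg S(\langle0\rangle,d^0,x)\lor\dots\lor\neg S(\langle j-1\rangle,d^{j-1},x)\lor W.$$

In both cases the unifiers identify the copies of $x$ and never bind them to $a$. The first arguments become numerals, because they form a chain of successors starting at $\langle0\rangle$. The resulting clause has no false instance before the last decision of $\Delta_u$. So Backtrack learns it and removes exactly that decision.

It remains to check regularity. The clause learned for a word $v$ is false only in trails containing all $S$-literals of $\Delta_v$, and the traversal never returns to $v$ after leaving it. No atom of an instance of $\mathrm{Check}$ is on the trail. Clauses (G1), (G2) and (G4) have a positive $R$- or $Y$-literal, and such literals are never false in this run. Clauses (G3) and (G5) become false only at the intended conflicts. ∎

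**Lemma 14 (Only One Table Can Be Used).** If any $\beta$-run refutes $N_T$, then $\mathrm{Check}\cup F_\theta$ is unsatisfiable for some table $\theta$.

*Proof.* The literal $\neg W$ occurs in no clause. So every clause derived from a clause containing $W$ also contains $W$, and we may ignore these clauses. We classify the others.

A *segment* is a clause
$$\neg R[s_0,x]\lor\neg S(s_0,d^0,x)\lor\dots\lor\neg S(s_{j-1},d^{j-1},x)\lor R[s_j,x],\qquad j\ge0,$$
where $x$ occurs in no $s_i$ and each $(s_i,s_{i+1})$ is an instance of a successor pair. We also allow the first literal to be dropped if $s_0=\langle0\rangle$, and the last to be replaced by some $Q_c(x)$ if $s_j=\langle m\rangle$.

Clauses (G1)–(G3) are segments, and the segments without $R$-literals are exactly the entries. A successor step increases the binary number spelled by the leading symbols $f_0,f_1$ of a ground term. Hence no two literals of a segment unify, and segments are never factored.

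Call a ground atom *inner* if it is an $R$-atom, an $S$-atom with last argument $a$, or $Q_1(a)$. Call a clause *outer* if none of its ground instances contains an inner atom. All clauses of $\mathrm{Check}$ are outer. Let $F$ be the set of entries currently in $U$, taken up to renaming. We prove two invariants.

1. Every clause without $W$ that is in $N_T\cup U$, is a reason, or is the conflict clause, is either a segment or an outer clause entailed by $\mathrm{Check}\cup F$.
2. If the conflict clause is an entry outside $F$, its closure maps $x$ to $a$.

Both hold initially. Factoring preserves outer clauses and their entailment, so only Resolve needs an argument.

*Two outer clauses.* Their resolvent is outer and entailed by $\mathrm{Check}\cup F$.

*Two segments.* In segments, $S$ occurs only negatively and $Q$ only positively. So the step resolves on $R$, and the resolvent is a segment. The resolved atom is below $\beta$, so the closure maps $x$ to $a$.

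*A segment and an outer clause.* The resolved ground atom is not inner. Thus the closure of the segment does not map $x$ to $a$, and the segment has no $R$-literal. It is therefore an entry. It belongs to $F$, by invariant 2 if it is the conflict clause, and because reasons stem from $N_T\cup U$ otherwise. Let $\eta$ be the mgu. Since the other premise is outer, $a$ is not an instance of $x\eta$. Hence the resolvent is outer, and it is entailed by $\mathrm{Check}\cup F$.

This proves the invariants. Now suppose Backtrack learns an entry. By Lemma 3(1) it is not in $F$, so its closure maps $x$ to $a$. All entries with the same address have the same instance at $x=a$. By Lemma 3(1) again, $F$ contains no entry with this address. Thus $F$ always has at most one entry per address, and $F\subseteq F_\theta$ for some table $\theta$.

Finally, $\bot$ does not contain $W$ and is not a segment. If it is derived, it is entailed by $\mathrm{Check}\cup F_\theta$. ∎

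**Theorem 15 (Success of Some Run).** For unit-weight KBOs, deciding whether some factored $\beta$-run refutes $N$ is N2EXPTIME-complete. Deciding whether some $\beta$-run refutes $N$ is N2EXPTIME-hard and possible in fourfold exponential space. Both lower bounds hold over a fixed signature with one constant.

*Proof.* If a tiling $\theta$ exists, Lemma 13 gives a factored run that learns $F_\theta$. By Lemma 12 and Lemma 3(3), it continues to a factored refutation. Conversely, if any run refutes $N_T$, a tiling exists by Lemmas 14 and 12. This proves both lower bounds.

In a factored run, a learned clause has at most $n$ literals. So the clauses of $N\cup U$ have at most $\lambda$ literals, where $\lambda$ is exponential in the input length. Every literal of a closure has size at most $|\beta|$. By Lemma 3 there are at most $3^n$ conflicts. Each takes at most $\lambda(\lambda+1)^n$ Resolve and Factorize steps on clauses of at most that length, and $O(n)$ other steps. Hence the whole run has doubly exponential size and can be guessed.

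Regularity and the target of Backtrack are checked by testing whether clauses of $N\cup U$, or the clause being learned, have false instances in a trail. For each such clause it suffices to try the at most $n^\lambda$ maps from its literals to the trail. This takes doubly exponential time.

For arbitrary runs, let $\lambda_j$ be the maximal clause length after $j$ clauses have been learned. Lemma 3(2) gives $\lambda_{j+1}+1\le(\lambda_j+1)^{n+1}$, and $j<3^n$. So every state has at most fourfold exponential size. The same tests work in space polynomial in that size, and Savitch's theorem removes the nondeterminism. ∎

Consequently, no efficient adjustment of the bound or of the clause set turns the completeness criterion into a criterion for the success of some run.

**Corollary 16 (No Bounded Herbrand Criterion).** For unit-weight KBOs, there is no polynomial-time map $(N,\beta)\mapsto(N',\beta')$ such that some $\beta$-run refutes $N$ iff $\mathrm{gnd}^{\beta'}(N')$ is unsatisfiable.

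*Proof.* Otherwise $\mathrm{N2EXPTIME}\subseteq\mathrm{coNEXPTIME}$ by Theorems 10 and 15. Then NEXPTIME is closed under complement and equals N2EXPTIME. This contradicts the nondeterministic time hierarchy theorem [14]. ∎

## 6 Conclusion

The limiting literal of SCL plays two different roles. The ground instances below it determine exactly when every maximal run succeeds. A single run can do much more, and for unit-weight KBOs we have measured the difference in two ways: (i) over a fixed signature, the Herbrand size of a refuted clause set can be triply exponential in the size of the bound, and no larger; (ii) for factored runs, the existence of a refutation is N2EXPTIME-complete. Thus a stuck state shows that the bound is too small for the completeness guarantee, but not that it is too small for a refutation.

Two questions remain open. The first is the exact complexity when learned clauses need not be factored. The second concerns exhaustive propagation. Theorem 5 covers this strategy, but the runs in both lower-bound constructions delay propagations.
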